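\documentclass{article}
\title{Complex Moment Maps of $A$-Hypergeometric \\ Polynomials and Graver Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\N{\mathbb{N}}
\newcommand\G{\mathcal{G}}
\newcommand\T{\mathcal{T}}
\newcommand\New{{\rm New}(Z)}
\newcommand\relint{{\rm relint}}
\def\qed{\hskip 15pt /\kern -2pt/ \bigbreak}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

Abstract:
The moment map of an $A$-hypergeometric distribution is known to be a bijection from a quotient of the real parameter space onto the open Newton polytope.
We prove that it remains one-to-one on an explicit complex tube, which is described by the Graver basis of $A$ and does not depend on the marginal sums.
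On every real slice of the tube, its real part is again a bijection onto the open Newton polytope.
For unimodular $A$, no larger connected tube has this property for all marginal sums.
The extension yields estimates for the real bijection and its inverse, convergence theorems for computing the conditional maximum likelihood estimate, and an error bound for iterative proportional scaling, with constants depending only on $A$.

\section{Introduction} \label{sec:intro}

Throughout, $\N=\{0,1,2,\ldots\}$, and $A$ is a $d\times n$ matrix over $\N$ of rank $d<n$ with non-zero columns $a_1,\ldots,a_n$.
For $\beta\in\N A=\sum_j\N a_j$, put
\[
 S_\beta=\{u\in\N^n \,|\, Au=\beta\},\qquad
 Z(\beta;p)=\sum_{u\in S_\beta}\frac{p^u}{u!},
\]
in multi-index notation.
This is the {\it $A$-hypergeometric polynomial}, and the convex hull $\New$ of $S_\beta$ is its {\it Newton polytope}.
When $p=\exp\xi$ with $\xi\in\R^n$, the formula $P(U=u)=p^u/(u!\,Z)$ defines the {\it $A$-hypergeometric distribution}.
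It is the law of independent Poisson counts conditioned on $AU=\beta$, and contingency tables with fixed marginal sums are the basic example.

We allow complex parameters $p=\exp\zeta$, $\zeta=\xi+i\theta$.
Wherever $Z\neq0$, set
\[
 E(\zeta)=\left(\frac{\partial\log Z}{\partial\zeta_j}\right)_j,\qquad
 V(\zeta)=\left(\frac{\partial^2\log Z}{\partial\zeta_j\partial\zeta_k}\right)_{j,k}.
\]
At a real point, the {\it moment map} $E$ is the expectation of $U$, and the {\it Fisher matrix} $V$ is its covariance matrix.
Real and imaginary parts are written $\Re$ and $\Im$, while ${\rm Im}\,A^T$ is the image $A^T\R^d$.
The product $x\cdot y=\sum x_jy_j$ is bilinear.

Takayama, Kuriki and Takemura \cite[Theorem 1]{tkt} proved that $E$ maps $\R^n/{\rm Im}\,A^T$ bijectively onto the relative interior $\relint(\New)$ when $\dim\New=n-d$.
Like the general theorem on exponential families \cite{barndorff-nielsen}, \cite{brown}, their result uses only the positivity of the coefficients of $Z$.
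Positivity alone gives neither a complex domain nor a distortion bound that survives as $\beta$ grows.
We show that the factorials in $Z$ give both.

In section \ref{sec:moment}, we prove a product formula for $Z$ and deduce our main result, Theorem \ref{th:main}.
It states that $E$ is one-to-one, modulo its trivial invariance, on the tube where $|g\cdot\theta|\le\pi/2$ for all $g$ in the Graver basis of $A$, and that $\Re E$ is a bijection onto $\relint(\New)$ for each such $\theta$.
The theorem of \cite{tkt} is the slice $\theta=0$.
The constant $\pi/2$ is optimal in both statements.
Section \ref{sec:classical} treats two-way tables and the Lauricella polynomial $F_D$.
In section \ref{sec:odds}, we return to real parameters, and bound the distortion of the bijection (Theorem \ref{th:distortion}) and the values of its inverse (Theorem \ref{th:odds}).
Section \ref{sec:mle} applies these bounds to Newton's method for the conditional maximum likelihood estimate (MLE).
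Finally, section \ref{sec:ips} gives errors, valid for all $\beta$ and $\xi$ at once, for the approximations by iterative proportional scaling (IPS) and by the normal distribution.

\section{Complex Expectation and Newton Polytope} \label{sec:moment}

Write $x\sqsubseteq y$ when $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$.
The {\it Graver basis} $\G$ is the set of $\sqsubseteq$-minimal non-zero vectors of ${\rm Ker}(A)\cap\Z^n$.
It is finite, satisfies $\G=-\G$, and spans ${\rm Ker}(A)$ \cite{sturmfels}.
We write $g=g^+-g^-$ with $g^\pm\in\N^n$ of disjoint supports.
Both parts are non-zero by our assumption on $A$.
Define
\[
 \|x\|=\max_{g\in\G}|g\cdot x|,\qquad
 \T=\{\xi+i\theta \,|\, \xi,\theta\in\R^n,\ \|\theta\|\le\pi/2\}.
\]
Then $\|\cdot\|$ is a norm on $\R^n/{\rm Im}\,A^T$.
Neither it nor the tube $\T$ involves $\beta$.

Let $L\subset\R^n$ be the linear span of $S_\beta-S_\beta$.
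Translating $\zeta$ by an element of $L^\perp+iL^\perp$ multiplies all terms of $Z$ by the same factor, so it does not change $E$.
When $\dim\New=n-d$, we have $L^\perp={\rm Im}\,A^T$.

The following formula is the key to this paper.

\begin{proposition} \label{prop:product}
For $x,y\in\C^n$, we have
\begin{equation} \label{eq:product}
 Z(\beta;\exp(y+x))\,Z(\beta;\exp(y-x))
 =\sum_{w\in S_{2\beta}}W_w(x)\,\frac{e^{w\cdot y}}{w!},
\end{equation}
where each $W_w(x)$ is a polynomial with non-negative coefficients in the quantities $\cosh(g\cdot x)$, $g\in\G$.
\end{proposition}

{\it Proof}\/.
Multiplying out, we obtain (\ref{eq:product}) with
\[
 W_w(x)=\sum_{u+v=w,\ Au=Av}\frac{w!}{u!\,v!}\,e^{(u-v)\cdot x},
\]
where $u,v\in\N^n$.
We prove the assertion on $W_w$ for all $w\in\N^n$.

Take a finite set $I$ whose elements $l$ carry labels $j(l)\in\{1,\ldots,n\}$, the label $j$ being used $w_j$ times.
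For $T\subset I$ and $\sigma\in\{1,-1\}^T$, put $[\sigma]=\sum_{l\in T}\sigma_le_{j(l)}$, where $\{e_j\}$ is the standard basis.
Set
\[
 B(T)=\{\sigma\in\{1,-1\}^T \,|\, A[\sigma]=0\},\qquad
 W_T(x)=\sum_{\sigma\in B(T)}e^{[\sigma]\cdot x}.
\]
Exactly $w!/(u!\,v!)$ sign vectors on $I$ have $u_j$ plus signs and $v_j$ minus signs at each label $j$.
Hence $W_I=W_w$.
We use induction on $|I|$, starting from $W_\emptyset=1$.

Let $I\ne\emptyset$.
Given $\sigma,\tau\in B(I)$, let $T$ be the set on which they agree.
Then
\[
 [\sigma]+[\tau]=2[\sigma|_T],\qquad [\sigma]-[\tau]=2[\sigma|_{I\setminus T}],
\]
so $\sigma|_T\in B(T)$ and $\sigma|_{I\setminus T}\in B(I\setminus T)$.
Conversely, any $T$, $\sigma'\in B(T)$ and $\sigma''\in B(I\setminus T)$ come from exactly one pair, namely $\sigma=(\sigma',\sigma'')$ and $\tau=(\sigma',-\sigma'')$.
Summing $e^{[\sigma]\cdot x}$ over all pairs gives $|B(I)|\,W_I=\sum_TW_TW_{I\setminus T}$.
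The terms $T=\emptyset$ and $T=I$ are both equal to $W_I$, and therefore
\begin{equation} \label{eq:recursion}
 (|B(I)|-2)\,W_I=\sum_{\emptyset\neq T\subsetneq I}W_T\,W_{I\setminus T}.
\end{equation}
If $|B(I)|>2$, then (\ref{eq:recursion}) and the induction hypothesis prove the assertion.
If $B(I)$ is empty, then $W_I=0$.

Since $B(I)=-B(I)$, the remaining case is $B(I)=\{\sigma,-\sigma\}$, where $W_I=2\cosh([\sigma]\cdot x)$.
This is a positive constant when $[\sigma]=0$.
Otherwise take $g\in\G$ with $g\sqsubseteq[\sigma]$.
Choosing, for each $j$, $|g_j|$ elements of label $j$ on which $\sigma$ has the sign of $g_j$, we obtain $T\neq\emptyset$ with $[\sigma|_T]=g$.
Reversing $\sigma$ on $T$ produces another element of $B(I)$, which must be $-\sigma$.
Thus $T=I$ and $[\sigma]=g\in\G$.
\qed

We also need the classical theorem on exponential families, in the following form (\cite[Theorem 9.2]{barndorff-nielsen}, \cite[Theorem 3.6]{brown}).

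\begin{lemma} \label{lm:classical}
Let $F(\xi)=\sum c_we^{w\cdot\xi}$ be a non-empty finite sum with $c_w>0$.
Let $Q$ be the convex hull of its exponents and $L_Q$ the linear space parallel to $Q$.
The Hessian of $\log F$ is positive semidefinite with kernel $L_Q^\perp$, and the gradient of $\log F$ is a real analytic diffeomorphism from $\R^n/L_Q^\perp$ onto $\relint(Q)$.
\end{lemma}

\begin{example}\rm \label{ex:2x2}
For $2\times2$ tables whose marginal sums are all $1$, we have $Z=p_{11}p_{22}+p_{12}p_{21}$ and $E_{11}=z/(1+z)$, where $z=p_{11}p_{22}/(p_{12}p_{21})$ is the odds ratio.
The Newton polytope is the interval $0\le u_{11}\le1$, and
\begin{equation} \label{eq:logistic}
 \Re\frac{z}{1+z}=\frac{\Re z+|z|^2}{|1+z|^2}.
\end{equation}
Let $z$ move along a ray from the origin.
If $\Re z\ge0$, then (\ref{eq:logistic}) increases from $0$ to $1$.
If $\Re z<0$, it is negative near the origin, so $\Re E$ leaves the Newton polytope.
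\end{example}

In general, the generalized odds ratios $p^g$, $g\in\G$, take the place of $z$.
We call $g\in\G$ an {\it edge vector} when the segment $[g^-,g^+]$ is an edge of the Newton polytope for $\beta=Ag^+$.

\begin{theorem} \label{th:main}
\begin{enumerate}
\item
Let $\theta\in\R^n$ satisfy $\cos(g\cdot\theta)\ge0$ for all $g\in\G$.
For every $\beta\in\N A$, the function $Z(\beta;\exp\zeta)$ has no zero on $\R^n+i\theta$, the matrix $\Re V$ is positive semidefinite there with kernel $L^\perp$, and
\[
 \R^n/L^\perp\ni\xi\ \longmapsto\ \Re E(\xi+i\theta)\in\relint(\New)
\]
is a bijection and a real analytic diffeomorphism.
\item
For every $\beta\in\N A$, the moment map is one-to-one on $\T$ modulo $L^\perp+iL^\perp$.
It maps the quotient of the interior of $\T$ biholomorphically onto a domain in $\relint(\New)+iL$ which contains $\relint(\New)$.
\item
Let $g$ be an edge vector with $\cos(g\cdot\theta)<0$, and let $\beta=Ag^+$.
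Then there is $\zeta\in\R^n+i\theta$ such that $Z\ne0$ and $\Re E(\zeta)\notin\New$.
\end{enumerate}
\end{theorem}

Note that the hypothesis of item 1 holds on all of $\T$, including its boundary.
No assumption is made on the dimension of $\New$.

\medbreak
{\it Proof of Theorem \ref{th:main}}\/.
Set $y=\xi$ and $x=i\theta$ in Proposition \ref{prop:product}.
Then
\begin{equation} \label{eq:modulus}
 F(\xi):=|Z(\beta;\exp(\xi+i\theta))|^2=\sum_{w\in S_{2\beta}}W_w(i\theta)\,\frac{e^{w\cdot\xi}}{w!},
\end{equation}
and all coefficients are non-negative because $\cosh(g\cdot i\theta)=\cos(g\cdot\theta)\ge0$.
The exponents that occur lie in $S_\beta+S_\beta\subset2\New$.
If $u$ is a vertex of $\New$, then $u+u$ is the only way to write $2u$ as a sum of two points of $S_\beta$, so the coefficient of $e^{2u\cdot\xi}$ is $1/(u!)^2>0$.
Hence $F>0$, and the convex hull of its exponents is exactly $2\New$.
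The gradient and the Hessian of $\frac12\log F$ are $\Re E$ and $\Re V$.
Item 1 now follows from Lemma \ref{lm:classical}.

Next, let $\zeta,\zeta'\in\T$ and $\delta=\zeta'-\zeta=a+ib$ with $a,b\in\R^n$.
The segment from $\zeta$ to $\zeta'$ lies in $\T$.
Since $V$ is symmetric, we have
\[
 \Re\bigl(\bar\delta\cdot(E(\zeta')-E(\zeta))\bigr)
 =\int_0^1\bigl(a\cdot(\Re V)a+b\cdot(\Re V)b\bigr)\,dt,
\]
where $V$ is evaluated at $\zeta+t\delta$.
By item 1, this is positive unless $a,b\in L^\perp$.
This proves the injectivity.
The values of $E$ are complex affine combinations of points of $S_\beta$, so $\Im E\in L$, and $\Re E\in\relint(\New)$ by item 1.
An injective holomorphic map between manifolds of the same dimension is biholomorphic onto its open image.
That image contains $E(\R^n)=\relint(\New)$, which proves item 2.

For item 3, take $\omega\in\R^n$ such that $\omega\cdot u$ is maximal on $\New$ exactly along the edge $[g^-,g^+]$.
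The entries of $g$ are coprime, so the endpoints are the only lattice points on this edge.
Put $z=e^{g\cdot(\xi+i\theta)}\,g^-!/g^+!$ and $\zeta=\xi+t\omega+i\theta$.
As $t\to+\infty$,
\begin{equation} \label{eq:edge}
 \frac{g^-!\,Z(\beta;\exp\zeta)}{e^{g^-\cdot\zeta}}\ \longrightarrow\ 1+z
\end{equation}
locally uniformly in $\xi+i\theta$.
Choose $\xi$ so that $|z|<-\cos(g\cdot\theta)$.
Then $Z\neq0$ for large $t$, and $E(\zeta)\to g^-+\frac{z}{1+z}\,g$.
By (\ref{eq:logistic}), the limit of $\Re E_j$ is negative for each $j$ with $g_j>0$.
Since $\New\subset\R^n_{\ge0}$, item 3 follows.
\qed

{\it Remark} 1.
The factorials cannot be replaced by arbitrary positive coefficients.
For $A=(1,1)$ and $\beta=N$, the polynomial $\sum_{u\in S_\beta}p^u$ vanishes at $p_1/p_2=e^{2\pi i/(N+1)}$.
Thus no tube works for all $N$.
\medbreak

{\it Remark} 2.
The real bijection was studied further by Mano \cite{mano1} for the rational normal curve, and Micha{\l}ek, Sturmfels, Uhler and Zwiernik \cite{msuz} studied the algebraic geometry of such bijections for hyperbolic polynomials.
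For complex weights, the closest results we know concern zeros.
Barvinok and Regts \cite{br} found zero-free polydiscs of small weights for sums over solutions of sparse linear systems.
Alimohammadi, Anari, Shiragur and Vuong \cite[Lemma 13]{aasv} found zero-free sectors for strongly Rayleigh distributions under a bounded number of partition constraints, which applies to two-way tables with a bounded number of rows.
We know of no earlier zero-free sector that is uniform in $\beta$ for general $A$, and of no earlier version of the two bijectivity statements at complex parameters.
\medbreak

{\it Remark} 3.
Multiplying two copies of a partition function and switching along parts of their difference is an idea of Heilmann and Lieb \cite{hl}, extended to independent sets by Bencs \cite{bencs}.
In those works the parts are connected components of a graph.
For general $A$ there is no canonical decomposition, and the recursion (\ref{eq:recursion}) takes its place.
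The passage to the sum and the difference of $\sigma$ and $\tau$ is analogous to the duplication formula for theta functions, as used in \cite{rs}.
The deduction of injectivity from $\Re V>0$ is the Noshiro--Warschawski argument \cite{duren}.
\medbreak

The edge vectors form the universal Gr\"obner basis of $A$.
It coincides with $\G$ when $A$ is unimodular or of Lawrence type \cite[Chapters 7, 8]{sturmfels}.
Items 1 and 3 then give a complete answer.

\begin{corollary} \label{cor:exact}
Suppose that $A$ is unimodular or of Lawrence type, and fix $\theta\in\R^n$.
The map $\xi\mapsto\Re E(\xi+i\theta)$ is a bijection from $\R^n/L^\perp$ onto $\relint(\New)$ for all $\beta\in\N A$ if and only if $\cos(g\cdot\theta)\ge0$ for all $g\in\G$.
In particular, $\T$ is the largest connected tube containing $\R^n$ all of whose slices have this property.
\end{corollary}

When $\G$ contains vectors that are not edge vectors, a gap remains between items 1 and 3, and we do not determine the exact set of phases.
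The next example shows that $\pi/2$ is also the best constant in item 2.

\begin{example}\rm \label{ex:cycle}
Consider $k\times k$ tables, $k\ge2$, supported on the $2k$ cells of one cycle, with all marginal sums equal to $2$.
Here $\G=\{g,-g\}$, where $g$ alternates between $1$ and $-1$ along the cycle.
Up to a monomial factor, $Z=1+bz+z^2$ with $b=2^k$ and $z=p^g$.
The moment map is determined by $zZ'/Z$, and
\[
 z\frac{d}{dz}\,\frac{bz+2z^2}{1+bz+z^2}=\frac{z(b+4z+bz^2)}{(1+bz+z^2)^2}.
\]
This vanishes at $z=e^{i\phi}$ with $\cos\phi=-2^{1-k}$, so $E$ is not one-to-one near that point.
As $k\to\infty$, the value $\|\theta\|=\phi$ decreases to $\pi/2$.
\end{example}

\section{Two-Way Tables and Lauricella Polynomials} \label{sec:classical}

Consider $r\times s$ tables, $2\le r\le s$, with row sums $b_j$ and column sums $c_k$.
After one redundant equation is omitted, $A$ is totally unimodular, and $\G$ consists of the cycles of the complete bipartite graph with alternating signs.
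The longest cycles have length $2r$.
Hence Theorem \ref{th:main} applies on the sector $|\arg p_{jk}|\le\pi/(4r)$ for all $s$ and all marginal sums, and item 1 fails on every wider sector.
The moment map stays holomorphic exactly twice as far.

\begin{proposition} \label{prop:zerofree}
For all marginal sums, $Z$ has no zero with $p_{jk}\neq0$ and $|\arg p_{jk}|<\pi/(2r)$ for all $j,k$.
The angle cannot be increased.
\end{proposition}

{\it Proof}\/.
Suppose first that the rows $2,\ldots,r$ of $p$ are positive.
Then $Z$ is the coefficient of $x_2^{b_2}\cdots x_r^{b_r}$ in
$\prod_k(p_{1k}+\sum_{j\ge2}p_{jk}x_j)^{c_k}/c_k!$.
This product has no zero when all $p_{1k}$ and $x_j$ have positive real parts.
By the theorems of Gauss--Lucas and Hurwitz, differentiating in $x_j$ and setting $x_j=0$ preserve this property, unless the result is identically zero.
So $Z\ne0$ when all $\Re p_{1k}>0$, and likewise for the other rows.
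Thus $Z\neq0$ on $\R^n+i\Omega$, where $\Omega$ is the star-shaped set of those $\theta$ that are supported on one row and have entries in $(-\pi/2,\pi/2)$.

We claim that $\Omega$ can be replaced by an open neighborhood.
Otherwise there are zeros $\xi^\nu+i\theta^\nu$ with $\theta^\nu\to\theta\in\Omega$.
The functions $f_\nu(\zeta)=Z(\beta;\exp(\xi^\nu+\zeta))/Z(\beta;\exp\xi^\nu)$ are Laplace transforms of probability distributions on the finite set $S_\beta$.
A subsequence therefore converges locally uniformly to some $f$ with $f(0)=1$ and $f(i\theta)=0$.
But the functions $z\mapsto f_\nu(z\theta)$ have no zero on a common strip $|\Im z|<1+\varepsilon$, which contradicts Hurwitz's theorem.

Bochner's theorem \cite[Theorem 2.5.10]{hormander} states that a holomorphic function on a tube with a connected open base extends to the tube over the convex hull of the base.
Applied to $1/Z$, it shows that $Z\neq0$ on $\R^n+i\,{\rm conv}(\Omega)$.
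Every $\theta$ with all $|\theta_{jk}|<\pi/(2r)$ is the average of $r$ elements of $\Omega$, so the first assertion follows.

Finally, let $g$ be a cycle of length $2r$ and $\beta=Ag^+$.
The limit in (\ref{eq:edge}) has a zero with phase $\theta=\pi g/(2r)$.
By Hurwitz's theorem, $Z$ has zeros with phases arbitrarily close to $\theta$.
\qed

Tables with two rows lead to the Lauricella function
\[
 F_D(a,b,c;z)=\sum_{k\in\N^m}\frac{(a)_{|k|}(b_1)_{k_1}\cdots(b_m)_{k_m}}{(c)_{|k|}\,k!}\,z^k,
 \qquad |k|=k_1+\cdots+k_m,
\]
where $(\alpha)_l=\alpha(\alpha+1)\cdots(\alpha+l-1)$.
The following extends \cite[Theorem 2]{tkt} from $\R^m_{>0}$ to the set
\[
 \Sigma=\{z\in(\C\setminus\{0\})^m \,|\, \Re z_j\ge0,\ \Re(z_j/z_l)\ge0\ \mbox{for all $j,l$}\}.
\]

\begin{theorem} \label{th:fd}
Let $a,b_1,\ldots,b_m$ be negative integers and $c$ a positive integer.
Then $F_D$ has no zero on $\Sigma$, and the map $z\mapsto(z_j\,\partial\log F_D/\partial z_j)_j$ is one-to-one on $\Sigma$.
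For fixed arguments of the $z_j$, its real part is a bijection from the moduli $(|z_j|)\in\R^m_{>0}$ onto
\[
 \{\eta\in\R^m \,|\, 0<\eta_j<-b_j\ \mbox{for all $j$},\ \ \eta_1+\cdots+\eta_m<-a\}.
\]
\end{theorem}

{\it Proof}\/.
The tables
\[
 u=\begin{pmatrix}-a-|k|&k_1&\cdots&k_m\\ c-1+|k|&-b_1-k_1&\cdots&-b_m-k_m\end{pmatrix}
\]
with non-negative entries form a set $S_\beta$.
Give the cell containing $k_j$ the parameter $z_j$, and all other cells the parameter $1$.
Then $Z$ is a positive multiple of $F_D$.
The $\log z_j$ are coordinates modulo ${\rm Im}\,A^T$, and the ratios $p^g$ are $z_j^{\pm1}$ and $z_j/z_l$.
Hence the principal logarithm maps $\Sigma$ into $\T$.
By total unimodularity, $\New$ is, in the coordinates $k$, the closure of the displayed set, and it has dimension $m$.
Now apply Theorem \ref{th:main}.
\qed

\section{Fisher Matrix and Generalized Odds Ratio} \label{sec:odds}

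We turn to the consequences of Theorem \ref{th:main} for real parameters.
The use of the Schwarz lemma to pass from complex sectors to covariance bounds follows \cite{aasv}.

\begin{lemma} \label{lm:schwarz}
Let $F$ be holomorphic on $|\Im z|<\pi/2$ with $\Re F>0$ and $F(0)=1$.
Then $|F(z)-1|\le|\tanh(z/2)|\,|F(z)+1|$.
In particular, $e^{-|t|}\le F(t)\le e^{|t|}$ when $t$ and $F(t)$ are real.
\end{lemma}

{\it Proof}\/.
The function $\tanh(z/2)$ maps the strip conformally onto the unit disc.
Apply the Schwarz lemma to $(F-1)/(F+1)$.
\qed

\begin{theorem} \label{th:distortion}
Let $\beta\in\N A$, $\xi,\xi'\in\R^n$ and $\rho=\|\xi'-\xi\|$.
In the order of positive semidefinite matrices,
\[
 e^{-\rho}\,V(\xi)\le V(\xi')\le e^{\rho}\,V(\xi).
\]
For every real affine function $\ell$ that is non-negative on $\New$,
\[
 e^{-\rho}\,\ell(E(\xi))\le\ell(E(\xi'))\le e^{\rho}\,\ell(E(\xi)).
\]
\end{theorem}

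{\it Proof}\/.
We may assume $\rho>0$.
Put $x=(\xi'-\xi)/\rho$, so that $\xi+zx\in\T$ for $|\Im z|<\pi/2$.
The claims are trivial for the quadratic form at $h\in L^\perp$, and for $\ell$ vanishing on $\New$.
In the other cases, $h\cdot V(\xi+zx)h$ and $\ell(E(\xi+zx))$ have positive real parts by Theorem \ref{th:main}.
Divide them by their values at $z=0$ and use Lemma \ref{lm:schwarz} with $t=\rho$.
\qed

Example \ref{ex:2x2}, with $z\to0$, shows that the exponent $\rho$ cannot be lowered.
The elementary estimate for exponential families has, in place of $\rho$, the width of $\New$ in the direction $\xi'-\xi$, which grows with $\beta$.

To locate the inverse map, we introduce the constants
\[
 \gamma=\max_{g\in\G}\max_j|g_j|,\qquad D=\max_{g\in\G}\sum_jg^+_j.
\]
For $r\times s$ tables, $\gamma=1$ and $D=r$.
Taking $\ell(\eta)=\eta_j$ and $\xi'=\xi+te_k$ with $t\to0$ in Theorem \ref{th:distortion}, we get
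\begin{equation} \label{eq:covariance}
 |V_{jk}(\xi)|\le\gamma\,E_j(\xi).
\end{equation}
Set $Z(\beta;p)=0$ for $\beta\notin\N A$.
For $v\in\N^n$, let $M_\beta(v)=p^vZ(\beta-Av;p)/Z(\beta;p)$, which is a factorial moment of $U$.
Since $Ag^+=Ag^-$, we have
\begin{equation} \label{eq:contiguity}
 M_\beta(g^+)=p^g\,M_\beta(g^-),\qquad g\in\G.
\end{equation}

\begin{lemma} \label{lm:factorial}
Let $\eta=E(\xi)$ and $v=e_{j_1}+\cdots+e_{j_s}$, with repetitions allowed.
Then
\[
 \prod_{k=1}^s\max\{\eta_{j_k}-(k-1)\gamma,\,0\}\le M_\beta(v)\le\prod_{k=1}^s(\eta_{j_k}+(k-1)\gamma).
\]
\end{lemma}

{\it Proof}\/.
We use induction on $s$, for all $\beta$ at once.
Put $j=j_1$ and $\beta'=\beta-a_j$.
From $\partial Z(\beta;p)/\partial p_j=Z(\beta';p)$, we have $\eta_j=p_jZ(\beta';p)/Z(\beta;p)$, which is the case $s=1$.
If $\eta_j=0$, then $\beta'\notin\N A$ and all three expressions vanish.

Otherwise, let $\eta'$ be the expectation for $\beta'$ at the same $\xi$.
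Differentiating $\log\eta_j$ with respect to $\xi_k$ gives
\[
 \eta'_k-\eta_k=V_{jk}/\eta_j-\delta_{jk}.
\]
By (\ref{eq:covariance}), $V_{jj}\ge0$ and $\gamma\ge1$, we obtain $|\eta'_k-\eta_k|\le\gamma$ for all $k$.
Now apply the induction hypothesis to the second factor of $M_\beta(v)=\eta_j\,M_{\beta'}(v-e_j)$.
\qed

\begin{theorem} \label{th:odds}
Let $\eta=E(\xi)$ and $p=\exp\xi$.
Write $g\in\G$ as $g^+=e_{j_1}+\cdots+e_{j_s}$, $g^-=e_{l_1}+\cdots+e_{l_t}$.
Then
\[
 \frac{\prod_{k=1}^s(\eta_{j_k}-(k-1)\gamma)}{\prod_{k=1}^t(\eta_{l_k}+(k-1)\gamma)}
 \le p^g\le
 \frac{\prod_{k=1}^s(\eta_{j_k}+(k-1)\gamma)}{\prod_{k=1}^t(\eta_{l_k}-(k-1)\gamma)},
\]
provided that all the factors are positive.
If $\mu=\min_j\eta_j\ge2D\gamma$, then
\begin{equation} \label{eq:initial}
 \|\xi-\log\eta\|\le2D^2\gamma/\mu.
\end{equation}
\end{theorem}

{\it Proof}\/.
The first assertion follows from (\ref{eq:contiguity}) and Lemma \ref{lm:factorial}.
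For the second, note that $s,t\le D$ and that $|\log(1+x)|\le2|x|$ for $|x|\le1/2$.
Hence $|g\cdot(\xi-\log\eta)|\le4\sum_{k=1}^D(k-1)\gamma/\mu\le2D^2\gamma/\mu$.
\qed

\begin{example}\rm
In a two-way table of any size, with $\eta_{11},\eta_{12}>0$ and $\eta_{21},\eta_{22}>1$, we obtain
\[
 \frac{\eta_{11}(\eta_{22}-1)}{\eta_{12}(\eta_{21}+1)}
 \le\frac{p_{11}p_{22}}{p_{12}p_{21}}\le
 \frac{\eta_{11}(\eta_{22}+1)}{\eta_{12}(\eta_{21}-1)}.
\]
When $\eta$ is the observed table and the conditional MLE exists, these inequalities enclose its odds ratio without any evaluation of $Z$.
\end{example}

\section{Newton's Method and Conditional MLE} \label{sec:mle}

The conditional MLE for data $u$ is the inverse image of $u$ under $E$, with $\beta=Au$.
In \cite{tkt} it is computed by a Newton-type iteration, in which the holonomic gradient method supplies $E$ and its derivatives.
Convergence is guaranteed there in an unspecified neighborhood of the solution, and the normalized data are proposed as the initial value on asymptotic grounds.
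Working in the coordinates $\xi$, we give a neighborhood whose radius depends only on $A$.

Assume $\dim\New=n-d$, and put $X=\R^n/{\rm Im}\,A^T$.
For real $\xi$, the matrix $V(\xi)$ is an isomorphism from $X$ to ${\rm Ker}(A)$.
The hyperplanes $g^\perp$, $g\in\G$, divide $X$ into pointed rational cones.
Choose a representative $h\in\Z^n$ of each extreme ray of these cones, let $H$ be the largest $\|h\|$, and set
\[
 K=12(n-d)H^2.
\]

\begin{lemma} \label{lm:third}
Let $\partial_xV$ be the derivative of $V$ in the direction $x$.
At every real point, $\|V^{-1}(\partial_xV)x'\|\le K\|x\|\,\|x'\|$ for all $x,x'\in X$.
\end{lemma}

{\it Proof}\/.
By (\ref{eq:modulus}), $|Z|^2$ is a polynomial with non-negative coefficients in the $\cos(g\cdot\theta)$.
Since $\Im E=-\frac12{\rm grad}_\theta\log|Z|^2$, there are smooth functions $\omega_g(\xi,\theta)\ge0$ on $\|\theta\|<\pi/2$ such that
\begin{equation} \label{eq:herglotz}
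 \Im E(\xi+i\theta)=\sum_{g\in\G}\omega_g(\xi,\theta)\sin(g\cdot\theta)\,g,\qquad
 V(\xi)=\sum_{g\in\G}\omega_g(\xi,0)\,gg^T.
\end{equation}
The second formula is the derivative of the first at $\theta=0$.

Let $C[\cdot,\cdot,\cdot]$ be the third derivative of $\log Z$ at $\xi$.
Let $h$ be one of the chosen representatives, so that $\|h\|\ge1$, and let $f=h+y$ with $\|y\|\le1$.
Each $g\cdot h$ is an integer and $|g\cdot y|\le1$, so $(g\cdot h)(g\cdot f)\ge0$.
The function $F(z)=h\cdot E(\xi+zf)=\sum c_kz^k$ is holomorphic for $|z|<R=\pi/(4\|h\|)$ and has real coefficients.
By (\ref{eq:herglotz}), $\Im F\ge0$ on the upper half of this disc.
For $0<\varrho<R$ and $k\ge1$,
\[
 c_k\varrho^k=\frac2\pi\int_0^\pi\Im F(\varrho e^{i\phi})\sin k\phi\,d\phi .
\]
Since $|\sin2\phi|\le2\sin\phi$, we get $|c_2|\le2c_1/R$.
Thus $|C[h,f,f]|\le6\|h\|\,h\cdot Vf$.

Suppose $\|x\|=\|x'\|=1$, and apply this to the four vectors $f=h+(\pm x\pm x')/2$.
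The sum of the $C[h,f,f]$, each multiplied by the product of the two signs, is $2C[h,x,x']$.
The sum of the $h\cdot Vf$ is $4\,h\cdot Vh$.
Therefore
\[
 |C[h,x,x']|\le12H\,h\cdot Vh.
\]
By Carath\'eodory's theorem, $q=V^{-1}(\partial_xV)x'$ can be written as $\sum\lambda_kh_k$ with at most $n-d$ terms, where $\lambda_k\ge0$ and the $h_k$ are representatives from a single cone.
Then $(g\cdot h_k)(g\cdot h_l)\ge0$ for all $g$, so $h_k\cdot Vh_l\ge0$ by (\ref{eq:herglotz}).
It follows that
\[
 \lambda_k\,h_k\cdot Vh_k\le h_k\cdot Vq=C[h_k,x,x']\le12H\,h_k\cdot Vh_k.
\]
Hence $\lambda_k\le12H$ and $\|q\|\le K$.
\qed

Fix $\eta^*=E(\xi^*)$ with $\xi^*\in X$, and let $\nu=\nu(\xi)=V(\xi)^{-1}(\eta^*-E(\xi))$ be the Newton direction.
The first inequality of Theorem \ref{th:distortion} is generalized self-concordance in the sense of Bach \cite{bach}.
The step size in item 1 below is that of Sun and Tran-Dinh \cite{st} for such functions.

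\begin{theorem} \label{th:newton}
\begin{enumerate}
\item
The iteration $\xi\mapsto\xi+\|\nu\|^{-1}\log(1+\|\nu\|)\,\nu$, stopped if $\nu=0$, converges to $\xi^*$ from every initial value.
\item
If $\|\xi^{(0)}-\xi^*\|\le1/(2K)$, then the iteration $\xi\mapsto\xi+\nu$ satisfies
$\|\xi^{(k)}-\xi^*\|\le2^{-2^k}/K$ for all $k$.
\item
If all entries of the data $u\in\N^n$ are at least $4KD^2\gamma$, then the conditional MLE exists, and item 2 applies to $\eta^*=u$ and $\xi^{(0)}=\log u$.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
The function $\Psi(\xi)=\log Z-\eta^*\cdot\xi$ is strictly convex on $X$ and is minimal at $\xi^*$, so its sublevel sets are compact.
With $\rho=\|\nu\|$, Theorem \ref{th:distortion} gives, for $t\ge0$,
\[
 \Psi(\xi)-\Psi(\xi+t\nu)\ge(\nu\cdot V\nu)\left(t-\frac{e^{t\rho}-1-t\rho}{\rho^2}\right).
\]
At $t=\log(1+\rho)/\rho$, the right-hand side is $(\nu\cdot V\nu)((1+\rho)\log(1+\rho)-\rho)/\rho^2$.
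This is a positive continuous function of $\xi\neq\xi^*$, and it tends to $0$ along the iteration.
Hence $\xi^*$ is the only accumulation point, which proves item 1.

For item 2, put $\delta=\xi^*-\xi$ and $N(t)=V(\xi)^{-1}V(\xi+t\delta)$.
Then $N'=N\,V^{-1}\partial_\delta V$, with $V$ taken at $\xi+t\delta$.
Lemma \ref{lm:third} and Gronwall's inequality give $\|N(t)-{\rm id}\|\le e^{Kt\|\delta\|}-1$ in the operator norm.
Since $\xi+\nu-\xi^*=\int_0^1(N(t)-{\rm id})\delta\,dt$, we have
\[
 K\|\xi+\nu-\xi^*\|\le e^{K\|\delta\|}-1-K\|\delta\|\le(K\|\delta\|)^2
\]
when $K\|\delta\|\le1$.
Item 2 follows by induction.

In item 3, we have $u\pm g\in S_\beta$ for all $g\in\G$.
Thus $\dim\New=n-d$ and $u\in\relint(\New)$, so $\xi^*$ exists.
Finally, (\ref{eq:initial}) gives $\|\xi^*-\log u\|\le1/(2K)$.
\qed

\section{Uniform Approximation by IPS and the Normal Distribution} \label{sec:ips}

For $\beta$ in the interior of the cone $\R_{\ge0}A$, the output of IPS is the unique $m\in\R^n_{>0}$ such that $Am=\beta$ and $\log m-\xi\in{\rm Im}\,A^T$.
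By \cite[Theorem 5]{tkt}, the difference $E-m$ is $o(k)$ along a fixed ray $k\beta$ with $\xi$ fixed.
Mano \cite{mano2} uses this approximation for sampling.
The difference is in fact bounded by a constant.
Our argument follows the pattern of the proximity theorem of Cook, Gerards, Schrijver and Tardos \cite{cgst} in integer programming.

\begin{theorem} \label{th:ips}
For all $\beta\in\N A\cap{\rm int}(\R_{\ge0}A)$ and all $\xi\in\R^n$,
\[
 \max_j|E_j(\xi)-m_j|\le(n-d)(D-1)\gamma^2.
\]
\end{theorem}

{\it Proof}\/.
Put $\eta=E(\xi)$.
The intersection of ${\rm Ker}(A)$ with a closed orthant containing $\eta-m$ is a pointed rational cone, and the primitive vectors of its extreme rays belong to $\G$.
So $\eta-m=\sum\lambda_gg$, with $\lambda_g\ge0$ and at most $n-d$ vectors $g\in\G$, all in this orthant.

Suppose that $\lambda_g>(D-1)\gamma$ for some $g$.
Then $\eta_j-(D-1)\gamma>m_j$ when $g_j>0$, and $\eta_j+(D-1)\gamma<m_j$ when $g_j<0$.
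Lemma \ref{lm:factorial} gives $M_\beta(g^+)>m^{g^+}$ and $M_\beta(g^-)<m^{g^-}$.
Since $p^g=m^g$, this contradicts (\ref{eq:contiguity}).
Hence every $\lambda_g$ is at most $(D-1)\gamma$.
\qed

A local normal approximation along a fixed ray is given in \cite[Theorem 4]{tkt}.
Duan, Lyu and Powell \cite{dlp} prove a central limit theorem in a different regime, for two-way tables of growing size with convergent margins and parameters.
The last theorem holds for every $A$, $\beta$ and $\xi$.
The principle that a zero-free sector implies a Berry--Esseen bound is due to Michelen and Sahasrabudhe \cite{ms}; here the positivity of $\Re V$ allows a direct proof.

\begin{theorem} \label{th:clt}
Let $h\in\R^n$, and suppose that $h\cdot U$ has variance $\sigma^2>0$.
With $\Phi$ the standard normal distribution function,
\[
 \sup_{x\in\R}\left|P\left(\frac{h\cdot(U-E(\xi))}{\sigma}\le x\right)-\Phi(x)\right|\le\frac{7\|h\|}{\sigma}.
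\]
\end{theorem}

{\it Proof}\/.
We may assume $\|h\|=1$.
Lemma \ref{lm:schwarz} applies to $F(z)=h\cdot V(\xi+zh)h/\sigma^2$.
For real $t$ with $|t|\le1/2$, it gives
\[
 |F(it)-1|\le\frac{2\tan(|t|/2)}{1-\tan(|t|/2)}\le\frac32|t|.
\]
Let $\varphi$ be the characteristic function of $h\cdot(U-E(\xi))$.
Then $(\log\varphi)''(t)=-\sigma^2F(it)$, so on this interval
\[
 \left|\log\varphi(t)+\sigma^2t^2/2\right|\le\sigma^2|t|^3/4\le\sigma^2t^2/8.
\]
Consequently $|\varphi(t)-e^{-\sigma^2t^2/2}|\le\frac14\sigma^2|t|^3e^{-3\sigma^2t^2/8}$.
Esseen's smoothing inequality \cite[XVI.3]{feller}, with cutoff $1/2$, bounds the supremum in the theorem by
\[
 \frac1\pi\int_{-1/2}^{1/2}\frac{|\varphi(t)-e^{-\sigma^2t^2/2}|}{|t|}\,dt+\frac{48}{\pi\sqrt{2\pi}\,\sigma}
 \le\frac{0.31+6.1}{\sigma}.
\]
This proves the theorem.
\qed

\end{document}
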